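# One-Round Distributed Empirical Likelihood With Messages of Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing distributed empirical likelihood methods recover the chi-squared limit under conditions on the data and on the number of machines. We show that the full-sample empirical log-likelihood ratio itself, as a function of the parameter, can be recovered in one round, and we determine the message size this requires. Each machine sends a weighted subset of its observations. For every data set, allocated in any way to any number of machines, the resulting statistic is within $\varepsilon$ of the full-sample statistic wherever either is below a prescribed level. In fixed dimension $d$ and at a fixed level, order $\{\log(1/\varepsilon)/\log\log(1/\varepsilon)\}^d$ points per machine suffice for all sample sizes. This order is necessary, and further rounds cannot reduce the order of the number of bits. For each individual data set and each level, we identify the smallest possible number of points with a numerical rank, which is governed by the geometry of the convex hull. For normal samples, polylogarithmically many points reproduce the entire likelihood function.

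## 1. Introduction

Empirical likelihood (EL), due to Owen (1988, 1990), gives likelihood ratio tests and confidence regions without a parametric model. The chi-squared limit is only part of its appeal, since the Wald statistic has the same limit. EL regions also take their shape from the data and respect the range of the parameter (Owen, 2001). They are Bartlett correctable (DiCiccio et al., 1991), and the associated tests have optimal large deviation behaviour (Kitamura, 2001). These are properties of the exact full-sample likelihood function.

When $N$ observations are spread over $K$ machines, that function is not directly available. One line of work replaces it by a statistic assembled from blocks (Jaeger and Lazar, 2020; Ma et al., 2020; arXiv:2512.08182). Another computes the Lagrange multiplier iteratively (Zhou et al., 2023; arXiv:2401.12836; arXiv:2612.26090). The closest work is Wang, Du and Sheng (2024), who also treat Byzantine failures. With $n$ identically distributed observations per machine, $\beta\ge4$ moments and $K=O(N^{1-2/\beta})$, they obtain the chi-squared limit after $\lfloor\log K/\log n\rfloor+1$ rounds. Their iteration is run separately for each parameter value, and they report that it does not converge on their heterogeneous climate data.

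These results leave open how much communication is needed to recover the EL function itself. The function is not determined by any fixed number of moments, it is singular on the boundary of the convex hull, and a machine does not know which multiplier the other machines' data will produce. We answer the question in three steps.

First, we give a one-round method whose guarantee is deterministic and holds simultaneously for all parameter values up to a prescribed level (Theorem 1). Its message size depends on neither $N$ nor $K$. Second, we prove matching lower bounds, both for weighted point sets and for arbitrary interactive protocols (Theorem 2). Third, we find the optimal size for every individual data set and every level, including the entire function (Theorems 3 and 4). To our knowledge, neither guarantees of this kind nor lower bounds were previously available for distributed EL.

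Several tools are borrowed. Moment-preserving subsets go back to Carathéodory and to Tchakaloff (1957). Huggins et al. (2017) use polynomial approximate sufficient statistics for generalized linear models. Treating a few points exactly and expanding the rest is the principle of Greengard and Rokhlin (1987). We select those points by peeling (Agarwal et al., 2008) volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023). For a Poisson loss with a similar singularity, Lie and Munteanu (2024) obtain sampling coresets and linear worst-case lower bounds. Squaring a polynomial that vanishes at the nodes is a classical argument in cubature (Stroud, 1971). The new ingredients are a two-way reduction to a condition that each machine can meet alone, and a localization argument which turns any accurate summary into an interpolation formula.

Section 2 treats bounded levels and the worst case. Section 3 treats arbitrary levels and individual data sets. Section 4 gives the consequences for inference, and Section 5 discusses scope. All proofs are in the Appendix.

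## 2. Distributed Empirical Likelihood With a Bounded Level

A *weighted sample* is a finite measure $\nu=\sum_jw_j\delta_{y_j}$ on $\mathbb R^d$ with $w_j>0$ and total mass $|\nu|$. Its empirical log-likelihood ratio for the mean is
$$
\ell_\nu(\mu)=2\inf\Big\{\sum_jw_j\log\frac{w_j}{|\nu|p_j}:\ p_j>0,\ \sum_jp_j=1,\ \sum_jp_jy_j=\mu\Big\}.
$$
A *data set* is a weighted sample with unit weights, repetitions allowed, and then $\ell_\nu$ is Owen's statistic. Machine $i$ holds an arbitrary data set $\nu_i$, and $N=\sum_{i=1}^K|\nu_i|$. For a nonempty set $S$ of machines put $\nu_S=\sum_{i\in S}\nu_i$.

Throughout, $1\le\tau\le\infty$ and $0<\varepsilon\le1/20$. The letter $C$ denotes absolute constants and $C_d$ constants depending only on $d$.

**Definition 1.** A weighted sample $\tilde\nu$ with $|\tilde\nu|=|\nu|$ is a $(\tau,\varepsilon)$-*summary* of $\nu$ if
$$
|\ell_{\tilde\nu}(\mu)-\ell_\nu(\mu)|\le\varepsilon\quad\text{whenever}\quad\min\{\ell_{\tilde\nu}(\mu),\ell_\nu(\mu)\}<\tau. \tag{1}
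$$

A summary thus reproduces all confidence regions with critical value below the *level* $\tau$.

We recall the dual form of EL (Owen, 2001, Chapter 3). The function $\ell_\nu$ is convex and lower semicontinuous, and is finite exactly on the relative interior of the convex hull of the support. Put $G_\nu(a)=\int\log a\,d\nu$. Then
$$
\ell_\nu(\mu)=2\sup\{G_\nu(a):\ a\text{ affine},\ a>0\text{ on the support},\ a(\mu)=1\}. \tag{2}
$$
If $\ell_\nu(\mu)<\infty$, there is a maximizer $a^*(x)=1+\lambda^\top(x-\mu)$, and the optimal probabilities are $p_j=w_j/\{|\nu|a^*(y_j)\}$. Hence
$$
\int (a/a^*)\,d\nu=|\nu|\,a(\mu)\quad\text{for every affine }a. \tag{3}
$$
Now define
$$
\varphi(u)=\log u+\frac1u-1,\qquad\Phi_\nu(a)=\int\varphi(a)\,d\nu,\qquad\mathcal A_\nu(\tau)=\{a\text{ affine}:\Phi_\nu(a)<\tau\},
$$
where $\Phi_\nu(a)=\infty$ unless $a>0$ on the support. Taking $a=1$ in (3) gives $\ell_\nu(\mu)=2\Phi_\nu(a^*)$. Unlike the logarithm, $\varphi$ is nonnegative, so
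$$
\mathcal A_{\nu_S}(\tau)\subseteq\mathcal A_{\nu_i}(\tau)\qquad(i\in S). \tag{4}
$$
Each machine therefore knows a set that contains every relevant multiplier, whatever the other machines hold. The next lemma shows that accuracy on such a set is both sufficient and necessary.

**Lemma 1.** *Let $\nu$ be a data set and $\tilde\nu$ a weighted sample of the same mass.*

*(a) If $\tilde\nu$ is supported on the data and $|G_{\tilde\nu}-G_\nu|\le\varepsilon/2$ on $\mathcal A_\nu(4\tau)$, then $\tilde\nu$ is a $(\tau,\varepsilon)$-summary of $\nu$.*

*(b) If $\tilde\nu$ is any $(\tau,\varepsilon)$-summary of $\nu$, then every $a\in\mathcal A_\nu(\tau/12)$ is positive on the support of $\tilde\nu$ and satisfies $|G_{\tilde\nu}(a)-G_\nu(a)|\le\varepsilon/2$.*

The following algorithm keeps the most influential observations and replaces the others by a few that have the same moments. Write $H=\binom{d+m}{d}$.

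**Algorithm 1** (One-round distributed empirical likelihood).

*Input:* $\tau<\infty$, $\varepsilon$ and an integer $m\ge2$. Set $r=\min\{1/4,(\varepsilon/(64\tau))^{1/(m-1)}\}$ and $J=\lceil32\tau/r^2\rceil$.

1. Each worker removes $J$ successive *layers* from its data. A layer is a set $B$ of $3d+2$ observations such that $t(x)^2\le\sum_{y\in B}t(y)^2$ for every affine $t$ and every observation $x$ still remaining. If at most $3d+2$ observations remain, all are removed.
2. The worker replaces the remaining observations, called the *bulk*, by at most $H$ of them, with positive weights that preserve all moments of degree $0,\dots,m$.
3. The worker sends these points, and the layers with unit weights. Call this message $\tilde\nu_i$.

*Output:* the function $\ell_{\tilde\nu_S}$, where $\tilde\nu_S=\sum_{i\in S}\tilde\nu_i$, for any desired $S$.

Lemmas 3 and 4 in the Appendix show how to carry out Steps 2 and 1.

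**Theorem 1.** *For arbitrary data, allocation and $K$, Algorithm 1 has the following properties.*

*(a) For every $S$, $\tilde\nu_S$ is a $(\tau,\varepsilon)$-summary of $\nu_S$. The number of points in each message is at most*
$$
\binom{d+m}{d}+Cd\tau\Big(\frac\tau\varepsilon\Big)^{2/(m-1)}. \tag{5}
$$

*(b) Messages can be merged, in any order and any number of times, into one message with the same size bound and the same guarantee.*

*(c) If $\varepsilon\le1/40$, the weights can be rounded to $O(\log(N/\varepsilon))$ bits each, at the price of replacing $\varepsilon$ by $2\varepsilon$.*

Since $d\le C\sqrt H$, (5) shows that $C\tau^3H$ points give accuracy $H^{-m/8}/20$. In every dimension, this is best possible up to the constant in the exponent.

**Theorem 2.** *Let $d,m\ge1$, $\tau\ge2$, $\varepsilon\le H^{-210m}$ and $H\le N\le\varepsilon^{-1/2}$.*

*(a) There is a data set of size $N$ whose $(\tau,\varepsilon)$-summaries all have at least $H$ points, even if the points may lie anywhere in $\mathbb R^d$.*

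*(b) Suppose a given worker holds at least $H$ observations. Consider a randomized protocol with any number of rounds, after which, for every data set and with probability at least $1/2$, the central machine holds a function that approximates the full-sample statistic as in (1). Then that worker sends at least $mH\log_2H$ bits in the worst case.*

Fix $\tau\ge2$ and put $L=\log(1/\varepsilon)$. Choosing $m$ with $m\log H\asymp L$ in both theorems gives the following worst-case sizes.

- For fixed $d$, the optimal number of points is of exact order $(L/\log L)^d$.
- For fixed $d$, when $\log N$ and the bit length of the coordinates are allowed to be of order $L$, the optimal number of bits is of exact order $L^{d+1}/(\log L)^d$. One round attains it.
- For $C\log(2d)\le L\le d$, the optimal number of points is $\exp\{\Theta(\sqrt{L\log d})\}$. No bound polynomial in both $d$ and $L$ is possible.

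## 3. Distributed Empirical Likelihood With an Arbitrary Level

Large deviations involve levels proportional to $N$, and the range of the parameter corresponds to $\tau=\infty$. There (5) gives no compression, and the answer depends on the data. For a data set $\nu$ with points $x_1,\dots,x_n$, define three quantities.

- $M_\nu(\tau,\varepsilon)$ is the least number of points in a $(\tau,\varepsilon)$-summary of $\nu$.
- $R_\nu(\tau,\delta)$ is the least dimension of a subspace of $\mathbb R^n$ that contains the constant vectors and approximates each vector $(\log a(x_j))_{j\le n}$, $a\in\mathcal A_\nu(\tau)$, within $\delta$ in the maximum norm.
- $\mathcal N_\nu(\tau)$ is the least number of cells in a partition of the data such that $a(x)\le\frac54a(x')$ for all $x,x'$ in the same cell and all $a\in\mathcal A_\nu(\tau)$.

The last two are defined for all $\tau>0$. The quantity $R_\nu$ is a numerical rank. For $\tau=\infty$, $\log\sup_a a(x)/a(x')$ is the Funk distance of the convex hull, whose symmetrization is Hilbert's metric. So $\mathcal N_\nu(\infty)$ is a covering number of the data in the Hilbert geometry of their own hull.

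**Theorem 3.** *Let $1\le\tau\le\infty$ and $0<\delta\le1/2$.*

*(a) Knowing only $\nu_i$ and $N$, machine $i$ can choose a weighted subset $\tilde\nu_i$ of at most $R_{\nu_i}(4\tau,\varepsilon/(4N))$ observations so that $\tilde\nu_S$ is a $(\tau,\varepsilon)$-summary of $\nu_S$ for every $S$.*

*(b) For every data set $\nu$ of size $n$ and every $\varepsilon\le(\delta/n)^{C_d}$,*
$$
M_\nu(\tau,\varepsilon)\ge\max\Big\{R_\nu\Big(\frac{\tau}{12d},\delta\Big),\ \mathcal N_\nu\Big(\frac{\tau}{12d}\Big)\Big\}.
$$

*(c) For every data set, $R_\nu(\tau,\delta)\le C_d\,\mathcal N_\nu(\tau)\log^d(1/\delta)$.*

By (a) and (b), machine $i$ sends at most
$$
M_{\nu_i}\Big(48d\tau,\ \big\{\varepsilon/(4N^2)\big\}^{C_d}\Big)
$$
points. Up to these changes of level and accuracy, the message is as short as the best summary of that machine's data taken alone. This holds on every data set, with no constant factor lost in the size. Parts (b) and (c) also determine the size geometrically, up to a logarithmic factor.

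Part (b) shows that nearly linear growth in $\tau$ is unavoidable in (5) when $d\ge2$. Take $x_j=(j,j^2,0,\dots,0)$ for $j=1,\dots,n$, with $n\ge2$. For each $k$ there is an affine $a$ with $a(x_j)=1+(j-k)^2$, and $\Phi_\nu(a)<2n\log n$. Hence $\mathcal N_\nu(2n\log n)=n$, and order $\tau/\log\tau$ points are needed at accuracy $\tau^{-C_d}$.

Typical data are far more compressible. Let $v_i$ be the number of vertices of the convex hull of $\nu_i$. Let $s_i$ be the least number of simplices in a triangulation of that hull whose vertices are observations.

**Theorem 4.** *Fix $d$ and let $N\ge2$. Assume one of the following.*

*(i) The coordinates are integers bounded in absolute value by a fixed power of $N$.*

*(ii) The observations are independent draws from a fixed distribution with a bounded density and a finite moment of some positive order.*

*Then, surely under (i) and with probability $1-O(N^{-1})$ under (ii), one round with*
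$$
O\big(s_i\log^dN\,\log^d(N/\varepsilon)\big)
$$
*points from machine $i$ gives an $(\infty,\varepsilon)$-summary of every $\nu_S$. Conversely, $M_{\nu_i}(\infty,\varepsilon)\ge v_i$.*

For $d\le3$, Euler's formula gives $s_i\le2v_i$, so the entire EL function costs no more than the convex hull, up to logarithms. Under (ii) the hull is simplicial, and coning from a vertex bounds $s_i$ by the number of facets.

For $n$ observations, the expected number of facets is $O((\log n)^{(d-1)/2})$ for a normal distribution and $O((\log n)^{d-1})$ for the uniform distribution on a polytope (Raynaud, 1970; Bárány, 1989). In both cases the average message is polylogarithmic in $N/\varepsilon$. For the uniform distribution on a ball, the expected numbers of vertices and facets are both of order $n^{(d-1)/(d+1)}$, which is then the optimal size up to logarithms.

## 4. Inference With or Without Byzantine Failures

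The guarantees above hold for all subsets of machines at once, so the subset may be chosen after the messages arrive. Let $\mathcal S$ be any data-dependent nonempty set of machines, and let $\mathcal S^*$ be the set of machines without Byzantine failures. If there are no failures, take $\mathcal S=\mathcal S^*=\{1,\dots,K\}$.

**Theorem 5.** *(a) Suppose the machines in $\mathcal S$ summarize the data they hold as in Theorem 1, 3 or 4. For every joint law of the data, every $\mu$ and every $c<\tau$,*
$$
\Pr\{\ell_{\nu_{\mathcal S}}(\mu)\le c-\varepsilon\}\le\Pr\{\ell_{\tilde\nu_{\mathcal S}}(\mu)\le c\}\le\Pr\{\ell_{\nu_{\mathcal S}}(\mu)\le c+\varepsilon\}.
$$

*(b) Suppose the observations in $\mathcal S^*$ are independent draws from a fixed distribution with mean $\mu_0$ and finite nonsingular covariance, their number tends to infinity, and $\Pr(\mathcal S=\mathcal S^*)\to1$. If these machines use Algorithm 1 with $J=0$ and $m=2$, then $\ell_{\tilde\nu_{\mathcal S}}(\mu_0)\to\chi^2_d$ in distribution.*

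Part (b) uses at most $(d+1)(d+2)/2$ points per machine and has no condition on $K$ or on the local sample sizes. The selection rule of Wang, Du and Sheng (2024), started at the zero multiplier, depends only on the local means. Algorithm 1 preserves these, so selection and inference share one round.

Part (a) transfers the finer properties. With $\varepsilon=N^{-2}$, which costs $O((\log N/\log\log N)^d)$ points, the $O(N^{-2})$ coverage error of Bartlett-corrected regions is retained. With $\tau=\infty$, part (a) covers critical values proportional to $N$, the regime of Kitamura (2001).

## 5. Discussions

Property (1) is preserved when both functions are minimized over the same set of values of $\mu$. The upper bounds therefore apply to profile EL for any function of means. They also apply to estimating functions $A(\theta)h(z)+b(\theta)$, by summarizing the vectors $h(z)$. This includes linear regression and overidentified linear instrumental variable models.

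We have not treated general nonlinear estimating equations, and we have not weakened the conditions under which Byzantine machines can be identified. The constants are not optimized. The messages in Theorems 1 and 4 are explicit, whereas we make no claim about the time needed to find the optimal subspace in Theorem 3(a).

## Appendix A. Proof of the main results

### A.1 Preliminary Results

Let $T_m(t)=\sum_{k=1}^m(-1)^{k-1}t^k/k$. Summing the tail of the series gives
$$
|\log(1+t)-T_m(t)|\le|t|^{m+1}/2\qquad(|t|\le1/4,\ m\ge2). \tag{6}
$$

**Lemma 2.** *The function $\varphi$ decreases on $(0,1]$ and increases on $[1,\infty)$. Moreover:*

*(a) $\varphi(1+t)\ge\min(t^2,1)/8$ for $t>-1$, and $\varphi(1+t)\le t^2$ for $|t|\le1/4$.*

*(b) If $\min\{\varphi(v),\varphi(1/v)\}\le1/20$, then $\varphi(v)\le\frac32\varphi(1/v)$, and $\varphi(uv)\le3\varphi(u)+3\varphi(v)$ for all $u>0$.*

*Proof.* Monotonicity and (a) follow from $\varphi'(u)=(u-1)/u^2$. In (b) we have $2/3\le v\le3/2$, because $\varphi(2/3)$ and $\varphi(3/2)$ exceed $1/20$. The derivative of $\varphi(1/v)$ is $v\varphi'(v)$, which gives the first inequality.

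Put $s=1/u-1$ and $s'=1/v-1$, so that $|s'|\le1/2$. Then $\varphi(uv)=\varphi(u)+\varphi(v)+ss'$ and $\varphi(u)=s-\log(1+s)\ge\min(s^2,|s|)/4$. If $|s|\le1$, then $ss'\le(s^2+s'^2)/2\le2\varphi(u)+2\varphi(v)$. If $s>1$, then $ss'\le s/2\le2\varphi(u)$. ∎

**Lemma 3** (Carathéodory). *Let $V\subseteq\mathbb R^n$ be a subspace containing the constant vectors, and let $w^0\in[0,\infty)^n$. There is $w\in[0,\infty)^n$ with at most $\dim V$ nonzero entries such that $w^\top v=(w^0)^\top v$ for all $v\in V$.*

*Proof.* Take a vertex of the nonempty polytope defined by $w\ge0$ and these equations. ∎

**Lemma 4.** *Every data set with more than $3d+2$ points contains a layer.*

*Proof.* Work in the span of the vectors $z=(1,x)$. Start from a spanning set $B$ of $3d+2$ of them and put $\Sigma=\sum_{z\in B}zz^\top$. If some other point has $z^\top\Sigma^{-1}z>1$, add it, which more than doubles $\det\Sigma$. The $3d+3$ leverages in the enlarged set sum to at most $d+1$, so one is at most $1/3$. Deleting that point multiplies the determinant by at least $2/3$. Each exchange thus increases the determinant, and the process stops. Then $z^\top\Sigma^{-1}z\le1$ outside $B$, and the Cauchy–Schwarz inequality gives the layer property. ∎

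**Lemma 5.** *Let $\sigma=\nu-\tilde\nu$, where both weighted samples have mass $n\ge\varepsilon$. Let $\mathcal F$ be a symmetric convex set of functions bounded by $1$ on both supports. Suppose $|\int\log(1+sf)\,d\sigma|\le\varepsilon$ for all $f\in\mathcal F$ and $|s|\le1/9$. Then*
$$
\Big|\int f_1\cdots f_k\,d\sigma\Big|\le150^k\sqrt{n\varepsilon}\qquad(f_1,\dots,f_k\in\mathcal F).
$$

*Proof.* Fix $f\in\mathcal F$ and let $D=\max\{k,\lceil\log_9(n/\varepsilon)\rceil\}$. On $[-1,1]$ the polynomial $P(z)=\int T_D(zf/9)\,d\sigma$ is bounded by $\varepsilon+n9^{-D}\le2\varepsilon$. Bernstein's inequality on the ellipse with foci $\pm1$ and semiaxes $\sqrt2$ and $1$ bounds $P$ on the unit disc by $2\varepsilon(1+\sqrt2)^D\le2\varepsilon\,3^k\sqrt{n/\varepsilon}$. Cauchy's estimate for the coefficient of $z^k$ gives
$$
\Big|\int f^k\,d\sigma\Big|\le2k\,27^k\sqrt{n\varepsilon}\le54^k\sqrt{n\varepsilon}.
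$$
For independent random signs $\xi_l$,
$$
f_1\cdots f_k=\frac{k^k}{k!}\,\mathrm E\Big[\xi_1\cdots\xi_k\Big(\frac1k\sum_l\xi_lf_l\Big)^k\Big].
$$
The inner average lies in $\mathcal F$. Since $k^k/k!\le e^k$ and $54e<150$, the lemma follows. ∎

### A.2 Proof of Lemma 1

Write $\ell,G,\Phi$ for the quantities of $\nu$, write $\tilde\ell,\tilde G$ for those of $\tilde\nu$, and let $n=|\nu|$. We use the following *continuity principle*. Suppose $F:[0,1]\to[0,\infty]$ is continuous, $F(0)<B$, and $F(\theta)<B$ implies $F(\theta)\le B'$ for a fixed $B'<B$. Then $F(1)<B$.

(a) First let $\ell(\mu)<2\tau$, with maximizer $a^*$. Since $\Phi(a^*)<\tau$, (2) gives $\tilde\ell(\mu)\ge2\tilde G(a^*)\ge\ell(\mu)-\varepsilon$.

Suppose $\tilde\ell(\mu)>\ell(\mu)+\varepsilon$. Then some $a_1$, positive on the support of $\tilde\nu$, has $a_1(\mu)=1$ and $\tilde G(a_1)>G(a^*)+\varepsilon/2$. Put $a_\theta=(1-\theta)a^*+\theta a_1$. Concavity gives $\tilde G(a_\theta)\ge G(a^*)-\varepsilon/2$. If $\Phi(a_\theta)<4\tau$, the hypothesis and (3) yield
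$$
\int\varphi(a^*/a_\theta)\,d\nu=G(a^*)-G(a_\theta)\le\varepsilon.
$$
The weights of $\nu$ are one, so each term is at most $1/20$. Lemma 2(b) with $u=a^*$ and $v=a_\theta/a^*$ gives $\Phi(a_\theta)\le3\Phi(a^*)+5\varepsilon<4\tau$. By the continuity principle $\Phi(a_1)<4\tau$. Then $G(a_1)>G(a^*)$, a contradiction. Thus $|\tilde\ell-\ell|\le\varepsilon$ wherever $\ell<2\tau$.

Now let $\tilde\ell(\mu)<\tau$. The segment $\mu_\theta$ from the sample mean to $\mu$ lies in the convex hull of the data, so $\ell(\mu_\theta)$ is continuous with values in $[0,\infty]$. At the mean, $\ell=0$ and $\tilde\ell\le\varepsilon$. Convexity gives $\tilde\ell(\mu_\theta)\le\tilde\ell(\mu)+\varepsilon$. Hence $\ell(\mu_\theta)<2\tau$ implies $\ell(\mu_\theta)\le\tilde\ell(\mu)+2\varepsilon<2\tau$. The continuity principle gives $\ell(\mu)<2\tau$, which proves (a).

(b) Fix $a\in\mathcal A_\nu(\tau/12)$, and let $y_j,w_j$ be the points and weights of $\tilde\nu$. The function
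$$
q\mapsto\sum_j\{w_j\log(w_j/q_j)+q_ja(y_j)-w_j\},\qquad q_j>0,
$$
is convex. Its infimum is $\tilde G(a)$, read as $-\infty$ if some $a(y_j)\le0$. Minimizing first subject to $\sum_jq_j(1,y_j)=z=s(1,\mu)$ gives the convex function
$$
\tilde\Psi(z)=\tfrac12\tilde\ell(\mu)+n\log(n/s)+s\,a(\mu)-n.
$$
Define $\Psi$ likewise from $\nu$. It has minimum $G(a)$, attained at some $z_0$.

Suppose $\Psi(z)\le G(a)+\varepsilon$. Let $q$ attain $\Psi(z)$ and put $v_j=1/\{q_ja(x_j)\}$. Then $\sum_j\varphi(v_j)=\Psi(z)-G(a)\le\varepsilon$. By Lemma 2(b),
$$
\tfrac12\ell(\mu)\le\tfrac12\ell(\mu)+n\varphi(n/s)=\sum_j\varphi(1/q_j)\le3\Phi(a)+3\varepsilon. \tag{7}
$$
In particular $\ell<\tau$ at $z_0$, so $\tilde G(a)\le\tilde\Psi(z_0)\le G(a)+\varepsilon/2$.

Suppose $\tilde\Psi(z_1)<G(a)-\varepsilon/2$ for some $z_1$. On the segment from $z_0$ to $z_1$ we have $\tilde\Psi\le G(a)+\varepsilon/2$, so $\tilde\ell$ is finite and continuous there. At $z_0$, and wherever $\tilde\ell<\tau$, we have $\Psi\le G(a)+\varepsilon$. At these points (7) gives $\tilde\ell\le6\Phi(a)+7\varepsilon<\tau$. By the continuity principle $\tilde\ell<\tau$ at $z_1$, so $\Psi(z_1)<G(a)$, a contradiction. Hence $\tilde G(a)\ge G(a)-\varepsilon/2$, which also proves positivity. ∎

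### A.3 Proof of Theorem 1

(a) Let $a=1+t\in\mathcal A_{\nu_S}(4\tau)$. Suppose $|t(x)|>r$ at a bulk observation $x$. Then each of the $J$ layers of its machine has $\sum_Bt^2>r^2$. Lemma 2(a) gives $\Phi_{\nu_S}(a)\ge Jr^2/8\ge4\tau$, a contradiction. So $|t|\le r$ on the bulk.

Step 2 preserves the sums of $T_m(t)$ and $t^2$. By (6) and Lemma 2(a),
$$
|G_{\tilde\nu_S}(a)-G_{\nu_S}(a)|\le r^{m-1}\sum_{\text{bulk}}t^2\le8r^{m-1}\Phi_{\nu_S}(a)\le32\tau r^{m-1}. \tag{8}
$$
This is at most $\varepsilon/2$, so Lemma 1(a) applies. A message has at most $H+(3d+2)J$ points, which gives (5).

(b) Apply Step 1 to the union of the layer points, move the unselected ones to the bulk, and apply Lemma 3 to the combined weighted bulk. Three facts remain true after any sequence of merges:

- Every bulk observation has at some stage been dominated by $J$ disjoint layers of original observations.
- The weighted points are bulk observations.
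- The bulk moments are exact.

The proof of (a) used nothing else.

(c) Round the bulk weights up or down to multiples of $1/\lceil N/\varepsilon\rceil$, keeping each machine's total unchanged. There are at most $N$ such weights, and $|\log a|\le1/2$ on the bulk. The left side of (8) therefore increases by at most $\varepsilon/2$. ∎

### A.4 Proof of Theorem 2

Note that $H\ge m+1\ge2$. Let $\Lambda$ be the set of the $H$ nonnegative integer vectors $\alpha\in\mathbb Z^d$ with $\sum_l\alpha_l\le m$. Write $x_0=m-\sum_{l=1}^dx_l$, and likewise $\alpha_0$. The polynomials
$$
P_\alpha(x)=\prod_{l=0}^d\ \prod_{k=0}^{\alpha_l-1}\frac{x_l-k}{k+1}
$$
satisfy $P_\alpha(\beta)=1\{\alpha=\beta\}$ on $\Lambda$. Each is a product of $m$ affine factors.

For $u\in[0,1]^\Lambda$, let $\nu_u$ consist of the points $\alpha+u_\alpha e_1$ and $N-H$ copies of the origin. Call an affine function *elementary* if its constant term is at most $H$ in absolute value and its linear part is bounded by $H$ on these data. The factors above, and $x_1-\alpha_1$, are elementary.

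Let $\tilde\nu$ be a $(1,2\varepsilon)$-summary of $\nu_u$, and put $\sigma=\nu_u-\tilde\nu$ and $\kappa=1/(8\sqrt H)$. Let $\mathcal F$ consist of the functions $c+f$ with $|c|\le1/2$, $f$ linear and $|f|\le\kappa$ on the data. For $|s|\le2$, Lemma 2(a) gives $\Phi_{\nu_u}(1+sf)\le4H\kappa^2<1/12$. By Lemma 1(b), $|f|<1/2$ on the support of $\tilde\nu$, and $|\int\log(1+sf)\,d\sigma|\le\varepsilon$.

For $|s|\le1/9$, the function $1+s(c+f)$ is a positive multiple of $1+s'f$ with $|s'|\le2$, and $\sigma$ has total mass zero. So Lemma 5 applies to $\mathcal F$. Elementary functions lie in $(H/\kappa)\mathcal F$, and $150H/\kappa\le H^{12}$. Consequently every product $P$ of $k$ elementary functions satisfies
$$
\Big|\int P\,d\sigma\Big|\le H^{12k}\sqrt{N\varepsilon}\le H^{12k}\varepsilon^{1/4}\le H^{12k-52m}. \tag{9}
$$

(a) Take $u=0$. If $\tilde\nu$ has fewer than $H$ points, some $Q=\sum_\alpha c_\alpha P_\alpha$ with $\sum_\alpha c_\alpha^2=1$ vanishes on all of them. Then $\int Q^2\,d\sigma\ge1$. But (9) bounds this integral by $H\cdot H^{24m-52m}<1$.

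(b) Let $\zeta=H^{-7m}$ and restrict each $u_\alpha$ to $\{\zeta^2,2\zeta^2,\dots,\zeta\}$. This gives $H^{7mH}$ data sets. For $u\ne u'$, choose $\alpha$ maximizing $\Delta=|u_\alpha-u'_\alpha|$ and put $P=(x_1-\alpha_1)P_\alpha^2$. Then $\partial_1P(\beta)=1\{\alpha=\beta\}$ on $\Lambda$.

On each segment $[\beta,\beta+e_1]$, the $2m+1$ factors of $P$ are bounded by $H$ and have slopes at most one. Thus $|\partial_1^2P|\le(2m+1)^2H^{2m-1}\le H^{5m}$ there. By the mean value theorem,
$$
\Big|\int P\,d(\nu_u-\nu_{u'})\Big|\ge\Delta(1-H\zeta H^{5m})\ge\zeta^2/2\ge H^{-15m}.
$$
If one function approximated both $\ell_{\nu_u}$ and $\ell_{\nu_{u'}}$ as in (1), then $\nu_{u'}$ would be a $(1,2\varepsilon)$-summary of $\nu_u$, because $\tau\ge2$. Then (9) would bound the same integral by $H^{36m-52m}=H^{-16m}$. So each output is correct for at most one $u$.

Give the $H$ perturbed points to the designated worker. All other observations are at the origin. Once the random coins are fixed, the output is determined by that worker's bits, with messages self-delimiting as usual. If it sends at most $b$ bits, the success probability for uniform $u$ is at most $2^{b+1}H^{-7mH}$. This is below $1/2$ when $b<mH\log_2H$. ∎

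### A.5 Proof of Theorem 3

(a) Machine $i$ applies Lemma 3 to a subspace attaining $R_{\nu_i}(4\tau,\varepsilon/(4N))$. On $\mathcal A_{\nu_i}(4\tau)$ this gives $|G_{\tilde\nu_i}-G_{\nu_i}|\le2|\nu_i|\varepsilon/(4N)$. Sum over $i\in S$, and use (4) and Lemma 1(a).

(b) Let $\tilde\nu$ be a $(\tau,\varepsilon)$-summary with $k$ points, which we call *atoms*. Put $\sigma=\nu-\tilde\nu$ and $\mathcal A=\mathcal A_\nu(\tau/(12d))$. By Lemma 1(b), members of $\mathcal A$ are positive on the atoms.

Fix an observation $x$ and let $\mathcal B=\{a/a(x):a\in\mathcal A\}$. Call an atom $y$ *near* if $|b(y)-1|\le1/9$ for all $b\in\mathcal B$, and *far* otherwise. We claim that, for real $\gamma_0$ and finitely supported $\gamma=(\gamma_b)_{b\in\mathcal B}$,
$$
\gamma_0+\sum_b\gamma_b\log b(y)=0\text{ at all near atoms}\quad\Longrightarrow\quad|\gamma_0|\le\delta\|\gamma\|_1. \tag{10}
$$
Assume the left side and put $\Gamma=|\gamma_0|+\|\gamma\|_1$.

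*Step 1: local coordinates.* Choose a finite $\mathcal B_0\subseteq\mathcal B$ that contains the support of $\gamma$ and, for each far atom $y$, some $b$ with $|b(y)-1|>1/9$. The affine functions $b-1$, $b\in\mathcal B_0$, vanish at $x$, so they span a space of dimension $p\le d$. Choose among them a basis $b_1-1,\dots,b_p-1$ with the largest absolute determinant. By Cramer's rule, every $b\in\mathcal B_0$ satisfies
$$
b-1=\sum_{l=1}^pc_l(b_l-1)\quad\text{with }|c_l|\le1. \tag{11}
$$
Set $b_0=1$ and $f_l=b_l/(b_0+\dots+b_p)$. Let $\mathcal F=\{\sum_{l=0}^pc_lf_l:|c_l|\le1\}$. Its members are bounded by one on both supports.

A positive combination of $b_0,\dots,b_p$ is a positive multiple of a convex combination of the constant $1$ and $p$ members of $\mathcal A$. By the monotonicity in Lemma 2, the value of $\varphi$ at a convex combination is at most the sum of the separate values. So this convex combination lies in $\mathcal A_\nu(\tau/12)$. For $f\in\mathcal F$ and $|s|\le1/9$, $1+sf$ is a ratio of two positive combinations. Lemma 1(b) gives $|\int\log(1+sf)\,d\sigma|\le\varepsilon$, so Lemma 5 applies.

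*Step 2: a weight concentrated at $x$.* Let $W=\prod_{l=0}^p\{(p+1)f_l\}$. Then $W(x)=1$, and $0<W\le1$ on both supports by the arithmetic–geometric mean inequality. At a far atom $y$, (11) gives an $l\ge1$ with $|b_l(y)-1|>1/(9d)$. Replace $b_0$ and $b_l$ by their average and apply the same inequality. This yields
$$
W(y)\le\frac{4b_l(y)}{\{1+b_l(y)\}^2}\le1-(19d)^{-2}. \tag{12}
$$

*Step 3: proof of (10).* Let $m=\lceil\log_2(4n/\delta)\rceil$ and
$$
Q=\Big\{\gamma_0+\sum_b\gamma_bT_m(b-1)\Big\}\{(p+1)f_0\}^m.
$$
Then $Q(x)=\gamma_0$. By (11), $(b-1)f_0\in d\mathcal F$ for $b\in\mathcal B_0$. Hence $Q$ is a linear combination of products of $m$ members of $\mathcal F$, with absolute coefficients summing to at most $\Gamma D^m$, where $D=2d(d+1)$. In particular $|Q|\le\Gamma D^m$ at every atom. At a near atom $(p+1)f_0\le9/8$, so (6) and the assumption in (10) give $|Q|\le8^{-m}\Gamma$.

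For a positive integer $q$ we have $\gamma_0^2\le\int Q^2W^q\,d\nu$. Write $\nu=\tilde\nu+\sigma$. Split the integral against $\tilde\nu$ into near and far atoms, use (12), and bound the integral against $\sigma$ by Lemma 5:
$$
\gamma_0^2\le\Gamma^2\Big[n64^{-m}+nD^{2m}e^{-q/(19d)^2}+(150D)^{2m}\{150(d+1)\}^{(d+1)q}\sqrt{n\varepsilon}\Big].
$$
The first term in brackets is at most $\delta^2/12$. So is the second when $q$ is a sufficiently large multiple of $m$, the multiple depending only on $d$. Since $m\le C\log(n/\delta)$, so is the third when $\varepsilon\le(\delta/n)^{C_d}$ with $C_d$ large enough. Thus $|\gamma_0|\le\delta\Gamma/2$, which implies (10).

*Step 4: interpolation.* Consider the vector space of pairs $(\gamma_0,\gamma)$ and the functionals $e_y(\gamma_0,\gamma)=\gamma_0+\sum_b\gamma_b\log b(y)$ for near atoms $y$. By (10), on their common kernel the functional $\gamma_0$ is bounded by the seminorm $\delta\|\gamma\|_1$. The Hahn–Banach theorem extends it to a functional $e$ with the same bound everywhere. Then $\gamma_0-e$ vanishes on the common kernel, so $\gamma_0-e=\sum_yc_y(x)e_y$ for some real coefficients. Put $c_y(x)=0$ for far atoms. Evaluating at $(1,0)$ and at the coordinate vectors gives
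$$
\sum_yc_y(x)=1,\qquad\Big|\log a(x)-\sum_yc_y(x)\log a(y)\Big|\le\delta\quad(a\in\mathcal A).
$$
This holds for each observation $x$. The $k$ vectors $(c_y(x_j))_{j\le n}$ therefore span a subspace admissible in the definition of $R_\nu(\tau/(12d),\delta)$.

The first identity also shows that every observation has a near atom. Assign each observation to one. If $x$ and $x'$ share an atom, then $a(x)/a(x')\le(10/9)/(8/9)=5/4$ for all $a\in\mathcal A$. Hence $\mathcal N_\nu(\tau/(12d))\le k$.

(c) Take an optimal partition and a reference point $x'$ in each cell. On that cell $|a/a(x')-1|\le1/4$. By (6), $\log a$ is within $\delta$ of a polynomial of degree $m=\max\{2,\lceil\log_4(1/\delta)\rceil\}$ there. The cellwise polynomials of this degree form a space of dimension at most $\mathcal N_\nu(\tau)\binom{d+m}{d}$. ∎

### A.6 Proof of Theorem 4

Assign each observation of machine $i$ to a simplex of the triangulation that contains it. We first show that all nonzero barycentric coordinates are at least $N^{-c}$ for a constant $c$.

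Under (i), Cramer's rule expresses them as ratios of integers whose denominators are bounded by a power of $N$.

Under (ii), let $\beta$ be the order of the finite moment. With probability $1-O(N^{-1})$, all observations have norm at most $B=N^{2/\beta}$. The probability that an observation of norm at most $B$ lies within distance $\xi$ of a hyperplane through $d$ others is $O(N^{d+1}\xi B^{d-1})$. Take $\xi=N^{-d-2}B^{1-d}$. A barycentric coordinate is a ratio of two distances to such a hyperplane, so those other than $0$ and $1$ are at least $\xi/(2B)$. On a machine with at most $d$ observations, all coordinates are $0$ or $1$.

Divide $[0,1]$ into $\{0\}$ and the intervals $((4/5)^{k+1},(4/5)^k]$, $k\ge0$. Put two observations in the same cell if they are assigned to the same simplex and their corresponding coordinates fall in the same parts. An affine function that is positive on the data is a combination of the barycentric coordinates with positive coefficients. It therefore varies by a factor of at most $5/4$ on a cell.

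Each coordinate has $O(\log N)$ possible parts. The largest coordinate is at least $1/(d+1)$ and has only $O(1)$. Hence $\mathcal N_{\nu_i}(\infty)=O(s_i\log^dN)$, and the upper bound follows from Theorem 3(a) and (c).

For the converse, the statistic of an $(\infty,\varepsilon)$-summary is finite on the same set as that of the data. The two convex hulls then coincide, so every vertex belongs to the summary. ∎

### A.7 Proof of Theorem 5

Part (a) follows from (1), which holds surely and for every $S$.

For (b), work with the observations $x_j$ in $\mathcal S^*$, and let $h$ be the largest leverage of the vectors $(1,x_j)$. Then $h\to0$ in probability, by the law of large numbers and Lemma 11.2 of Owen (2001).

Fix a finite $\tau$. For $a=1+t\in\mathcal A_{\nu_{\mathcal S^*}}(4\tau)$, let $u=\max_j|t(x_j)|$, so that $u^2\le h\sum_jt(x_j)^2$. By Lemma 2(a),
$$
32\tau>\sum_j\min\{t(x_j)^2,1\}\ge\frac{\sum_jt(x_j)^2}{\max(1,u^2)}\ge\frac{\min(u^2,1)}{h}.
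$$
With probability tending to one, it follows that $u\le r=\sqrt{32\tau h}\le1/4$ for all such $a$. Then (8) holds with $m=2$ and no layers. By Lemma 1(a), $\tilde\nu_{\mathcal S^*}$ is a $(\tau,o_p(1))$-summary of $\nu_{\mathcal S^*}$. Owen (1990) gives $\ell_{\nu_{\mathcal S^*}}(\mu_0)\to\chi^2_d$ in distribution. Since $\tau$ is arbitrary and $\Pr(\mathcal S=\mathcal S^*)\to1$, the result follows. ∎

## References

Agarwal, P. K., Har-Peled, S. and Yu, H. (2008). Robust shape fitting via peeling and grating coresets. *Discrete Comput. Geom.* 39.

Bárány, I. (1989). Intrinsic volumes and $f$-vectors of random polytopes. *Math. Ann.* 285.

Bhaskara, A., Mahabadi, S. and Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. *NeurIPS*.

DiCiccio, T., Hall, P. and Romano, J. (1991). Empirical likelihood is Bartlett-correctable. *Ann. Statist.* 19.

Greengard, L. and Rokhlin, V. (1987). A fast algorithm for particle simulations. *J. Comput. Phys.* 73.

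Hazan, E. and Karnin, Z. (2016). Volumetric spanners: an efficient exploration basis for learning. *J. Mach. Learn. Res.* 17.

Huggins, J. H., Adams, R. P. and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*.

Jaeger, A. and Lazar, N. A. (2020). Split sample empirical likelihood. *Comput. Statist. Data Anal.* 150.

Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. *Econometrica* 69.

Lie, H. C. and Munteanu, A. (2024). Data subsampling for Poisson regression with $p$th-root-link. *NeurIPS*.

Ma, X., Wang, S. and Zhou, W. (2020). Statistical inference in massive datasets by empirical likelihood. arXiv:2004.08580.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* 75.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* 18.

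Owen, A. B. (2001). *Empirical Likelihood*. Chapman and Hall/CRC.

Raynaud, H. (1970). Sur l'enveloppe convexe des nuages de points aléatoires dans $\mathbb R^n$. *J. Appl. Probab.* 7.

Stroud, A. H. (1971). *Approximate Calculation of Multiple Integrals*. Prentice-Hall.

Tchakaloff, V. (1957). Formules de cubatures mécaniques à coefficients non négatifs. *Bull. Sci. Math.* 81.

Wang, Q., Du, J. and Sheng, Y. (2024). Distributed empirical likelihood inference with or without Byzantine failures. arXiv:2401.12827.

Zhou, L., She, X. and Song, P. X.-K. (2023). Distributed empirical likelihood approach to integrating unbalanced datasets. *Statist. Sinica* 33.

arXiv:2401.12836 (2024). Empirical likelihood inference over decentralized networks.

arXiv:2512.08182 (2025). Nonparametric inference with massive data via grouped empirical likelihood.

arXiv:2612.26090 (2026). Distributed empirical likelihood inference for convoluted rank regression.
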